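# Self-supervised learning: When can the fused estimate take over as the trusted cue?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-supervised learning (SSL), a robot trusts its primary sensor cue because that cue has a known Gaussian error, whatever the target value. This article determines when fusion with a secondary cue can produce an estimate with exactly the same property and a smaller variance. For a secondary cue with additive noise, this is possible if and only if the noise is sub-Gaussian. The noise may be skewed, discrete or singular, and the primary cue may be arbitrarily poor. If the primary cue has standard deviation $\sigma_g$ and the secondary noise has scale $s\le\sigma_g$, the new cue can be given a standard deviation of order $s^{2/3}\sigma_g^{1/3}$. For bounded noise this improves to $s\sqrt{\log(2+\sigma_g/s)}$. A case study with two-valued noise shows that both orders are optimal. Without ground truth, $n$ training pairs suffice to obtain a better Gaussian cue up to a total variation error of $3/\sqrt n$.

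## 1 Introduction

A robot that performs *self-supervised learning* (SSL) uses one sensor cue as the teacher of another. The car Stanley, for instance, used its laser scanner to teach a camera what the road looks like [2]. De Croon [1] asked whether the robot should afterwards fuse the two cues, and determined in a Gaussian model when a linear fusion lowers the expected squared error. The idea has since been applied to depth estimation [3].

In that analysis, the primary cue is trusted because it is distributed as $\mathcal N(t,\sigma_g^2)$, with known $\sigma_g$, for every target value $t$. The fused estimate of [1] loses this property, since it is pulled toward the prior mean. Moreover, if the secondary error is not Gaussian, as in the drone data of [1], then neither is the fused error. An estimate that kept the property with a smaller variance could replace the primary cue. It would be better in every environment and for every loss that increases with the size of the error. It could also teach the next sensor under the same assumptions.

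Whether such an estimate exists is a question about Blackwell's comparison of experiments [4]. For two Gaussian cues, inverse-variance weighting answers it (see also [5]). For other noise, the classical results are negative. By Cramér's theorem [6], no linear fusion that uses a non-Gaussian cue has a Gaussian error. By the convolution criterion of Boll [7] and Torgersen [8], no processing of that cue alone gives a Gaussian cue either, however large a variance is accepted. Lou, Bresler and Pananjady [9] construct *approximate* conversions of uniform, Erlang and Laplace noise, and remark on how few exact comparisons are known. Mu, Pomatto, Strack and Tamuz [10] show that an extra independent observation, a catalyst, can make an impossible conversion possible. Their result and its extension in [11] concern finitely many target values, with a catalyst built to fit the problem.

The robot has a continuum of target values, and its only available catalyst is the primary cue. Can that cue remove the non-Gaussian part of the secondary error exactly? Does this still work if the primary cue is much less accurate than the secondary one? Can the robot learn the rule by itself?

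The **main contribution** of this article is a proof that fusion can give a strictly better Gaussian cue exactly when the secondary noise is sub-Gaussian. The proof includes bounds on the gain in precision and on the required training data (Section 2). A second contribution is a case study which shows that the bounds on the gain are optimal up to absolute constants, for every ratio of the two noise levels (Section 3).

## 2 Fusion into a new primary cue

### 2.1 A minimal model for replacing the primary cue

We keep the primary cue of [1], drop the prior on $t\in\mathbb R$, and allow the secondary noise to have any law $\nu$:

$$x_g=t-\sigma_g Z,\qquad x_f=t+\xi,\qquad Z\sim\mathcal N(0,1),\quad \xi\sim\nu .$$

Here $\sigma_g>0$, and $Z$ and $\xi$ are independent. The disagreement between the cues,

$$D=x_f-x_g=\xi+\sigma_g Z,$$

is observable, and its law determines $\nu$. As in [1], we first study the limit of ample training data, so that $\nu$ is known. Section 2.2.5 treats finite data.

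A *fusion rule* is a possibly randomized map from $(x_g,x_f)$ to an estimate $\hat t$. It *attains* $\sigma>0$ if $\hat t\sim\mathcal N(t,\sigma^2)$ for every $t$. Every larger $\sigma$ is then attainable too, by adding noise. The *gain* is

$$G(\nu,\sigma_g)=\sup\{\sigma^{-2}-\sigma_g^{-2}:\ \sigma\text{ is attainable}\}\in[0,\infty].$$

For the Gaussian secondary cue of [1], $G=\sigma_f^{-2}$. Attainability is unchanged if we translate $\xi$, or multiply $\xi$, $\sigma_g$ and $\sigma$ by a common positive factor.

We call $\xi$ *$s$-sub-Gaussian* if $\mathbb E e^{r(\xi-\mathbb E\xi)}\le e^{s^2r^2/2}$ for all real $r$. We use three standard facts [12]:

- Such an $s$ exists if and only if $\mathbb E e^{\beta\xi^2}<\infty$ for some $\beta>0$.
- An $s$-sub-Gaussian variable satisfies $\|\xi-\mathbb E\xi\|_p\le Cs\sqrt p$ for $p\geq1$.
- A variable confined to an interval of length $2s$ is $s$-sub-Gaussian (Hoeffding's lemma).

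For a centered $s$-sub-Gaussian $\xi$ and complex $w$, Cauchy–Schwarz gives

$$\mathbb E|e^{w\xi}-1|\le |w|\,\mathbb E\big[|\xi|e^{|w||\xi|}\big]\le\sqrt2\,s|w|\,e^{s^2|w|^2}. \tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\varphi_v(y)=(2\pi v)^{-1/2}e^{-y^2/(2v)}$, also for complex $y$.

### 2.2 Proof of the conditions for a better Gaussian cue than $x_g$

We first determine what any successful rule requires. Then we construct pieces of a rule that are approximately right, and combine them so that their errors cancel exactly. The resulting conditions are collected in Section 2.2.4.

#### 2.2.1 What any successful rule requires

The first lemma adapts the averaging argument for translation experiments [7, 8] and the usual splitting of a Gaussian observation.

**Lemma 1.**
*(a) If $\sigma$ is attainable, it is attained by a rule $\hat t=x_f+\Delta$ in which $\Delta$ is drawn from a law that depends only on $D$.*
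*(b) $G(\nu,\sigma_g)$ is nonincreasing in $\sigma_g$.*

*Proof.* (a) Let $\mathcal K(\cdot\mid x,d)$ be the law of $\hat t-x_f$ given $x_f=x$ and $D=d$. For every $t$ and Borel set $B$,

$$\mathbb E\,\mathcal K(B-\xi\mid t+\xi,D)=\mathcal N(0,\sigma^2)(B).$$

Draw $\Delta_M$ from $\frac1{2M}\int_{-M}^M\mathcal K(\cdot\mid x,D)\,dx$. Averaging the identity over $t\in[-M,M]$ shows that $\xi+\Delta_M$ is within total variation distance $\mathbb E\min(1,|\xi|/M)$ of $\mathcal N(0,\sigma^2)$. This tends to zero as $M\to\infty$. Hence $(\xi,D,\Delta_M)$ is tight, and a subsequence converges in law to some $(\xi,D,\Delta)$ with $\xi+\Delta\sim\mathcal N(0,\sigma^2)$.

The law of $\xi$ given $D=d$ is

$$\nu_d(dy)\ \propto\ e^{-(d-y)^2/(2\sigma_g^2)}\,\nu(dy), \tag{2}$$

which is weakly continuous in $d$. For bounded continuous $g$ and $h$, the identity $\mathbb E[g(\xi)h(D,\Delta_M)]=\mathbb E[\nu_D(g)h(D,\Delta_M)]$ therefore passes to the limit. So $\Delta$ and $\xi$ are independent given $D$.

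(b) Suppose that the primary cue $x$ has precision $a_1+a_2$, where $a_1=\sigma_g^{-2}$ and $a_2>0$. Draw an independent centered Gaussian $V$ with the same variance as $x$. Then $x+\sqrt{a_2/a_1}\,V$ and $x-\sqrt{a_1/a_2}\,V$ are independent Gaussian cues with precisions $a_1$ and $a_2$. Fuse the first with $x_f$, and combine the result with the second by inverse-variance weighting. This preserves the gain. ∎

**Lemma 2.** *If $G(\nu,\sigma_g)>0$, then $\xi$ is sub-Gaussian.*

*Proof.* Let $\sigma<\sigma_g$ be attained as in Lemma 1(a), and take $1/(2\sigma_g^2)<\beta<1/(2\sigma^2)$. Then $\mathbb E e^{\beta(\xi+\Delta)^2}<\infty$. By Eq. 2 there are $d$ and $\delta$ with

$$\int \exp\Big(\beta(y+\delta)^2-\frac{(d-y)^2}{2\sigma_g^2}\Big)\nu(dy)<\infty .$$

The coefficient of $y^2$ in the exponent is positive, which proves the claim. ∎

#### 2.2.2 Approximate pieces of a fusion rule

For the construction, we choose units in which the desired standard deviation is $2$. We assume $\sigma_g\ge2$ and $\mathbb E\xi=0$, and consider two cases, with $c_0$ a small constant.

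- **Case A:** $\xi$ is $s$-sub-Gaussian and $s^2\sigma_g\le c_0$.
- **Case B:** $\xi$ lies in an interval of length $2s$ and $s^2\log\sigma_g\le c_0$.

We would like to divide the Laplace transform of a Gaussian by that of $\xi$, but the latter can have complex zeros. The next lemma uses $D$ to perform an approximate division near any given complex point $\zeta$. From here on, we always write $\zeta=\lambda+i\omega$.

**Lemma 3.** *Let $0<\varepsilon<1$, and let $c_0$ be small enough, depending only on $\varepsilon$. In both cases there are real numbers $m_\lambda$ and functions $u_\zeta:\mathbb R\to\mathbb C$, jointly Borel in their arguments, with the following properties. Writing $\eta=\xi-m_\lambda$, for all $z\in\mathbb C$ and $r\in\mathbb R$,*

$$u_\lambda\ge0,\qquad u_\zeta=u_\lambda\ \text{ if }|\omega|\le1/\varepsilon, \tag{3}$$

$$\big|\mathbb E[u_\zeta(D)e^{z\eta}]-1\big|\le\varepsilon\, e^{|z-\zeta|^2/4}, \tag{4}$$

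$$\mathbb E\big[|u_\zeta(D)|e^{r\eta}\big]\le e^{(r-\lambda)^2/4+\omega^2/4}, \tag{5}$$

$$\sup_d|u_\zeta(d)|\le\sqrt2\,e^{|\zeta|^2/8}. \tag{6}$$

*Proof.* The proof has three parts. Put $S^2=64s^2\sigma_g$ in Case A and $S=s$ in Case B. In both cases $s^2\le S^2\le64c_0$.

*First: a concentrated exponential tilt close to $\lambda$.* Let $\Lambda(r)=\log\mathbb Ee^{r\xi}$, so that $0\le\Lambda(r)\le s^2r^2/2$. Let $\mathbb E_\mu$ denote expectation under the law $e^{\mu y-\Lambda(\mu)}\nu(dy)$. By convexity,

$$0\le\mu\Lambda'(\mu)\le\Lambda(2\mu)\le2s^2\mu^2. \tag{7}$$

We choose $\mu=\mu(\lambda)$, and set $m_\lambda=\Lambda'(\mu)=\mathbb E_\mu\xi$, so that

$$\mathbb E_\mu e^{r\eta}\le e^{S^2r^2/2}\quad(r\in\mathbb R),\qquad |\mu-\lambda|\le\frac{|\lambda|}{16\sigma_g}. \tag{8}$$

In Case B, $\mu=\lambda$ works by Hoeffding's lemma. In Case A, we touch $\Lambda$ from above with a parabola, as in the Alexandrov–Bakelman–Pucci method. Let $\mu$ be the largest maximizer of $\Lambda(r)-S^2(r-\lambda)^2/2$. It exists because $S>s$, and it is nondecreasing in $\lambda$, hence Borel. Stationarity gives $m_\lambda=S^2(\mu-\lambda)$. Maximality then gives

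$$\Lambda(\mu+r)-\Lambda(\mu)\le m_\lambda r+S^2r^2/2,$$

which is the first half of Eq. 8. By Eq. 7, $|\mu-\lambda|\le2s^2|\mu|/S^2=|\mu|/(32\sigma_g)$. This implies $|\mu|\le2|\lambda|$, and the second half follows.

*Second: an approximation of $e^{-i\omega y}$ by real exponentials.* For $\omega\ne0$, put

$$\Gamma=\min\Big(|\omega|,\frac{|\zeta|}{16\sigma_g}\Big),\qquad \chi=\begin{cases}S^2|\omega|\Gamma&\text{in Case A,}\\ S^2\omega^2&\text{in Case B.}\end{cases}$$

Then $S^2\Gamma^2\le\chi\le S^2\omega^2$. With norms taken under $\mathbb E_\mu$, we claim that

$$\|\omega\eta\|_p\le C\big(\chi+\sqrt{p\chi}\big)\qquad(p\ge1). \tag{9}$$

If $\chi=S^2\omega^2$, this follows from Eq. 8. Otherwise we are in Case A and $\chi=4s^2|\omega||\zeta|$. The bounds on $\Lambda$ give $\mathbb E_\mu e^{r|\xi|}\le2e^{s^2(\mu^2+r^2)}$. Take $k=p+s^2\mu^2$ and $r=\sqrt k/s$, and use $|y|^k\le(k/r)^ke^{r|y|}$. This yields

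$$\|\eta\|_p\le2\|\xi\|_k\le Cs\sqrt k\le C\big(s\sqrt p+s^2|\zeta|\big),$$

and Eq. 9 follows because $s^2\omega^2\le\chi$.

Let $K\ge1$, to be chosen below, and let $N=\lfloor K\chi\rfloor$. Take the nodes $\gamma_j=j\Gamma/N$ for $0\le j\le N$, or the single node $\gamma_0=0$ if $N=0$. Interpolate $\gamma\mapsto e^{\gamma y}$ at these nodes by a polynomial, and evaluate it at $\gamma=-i\omega$. The result is

$$P(y)=\sum_{j=0}^N a_je^{\gamma_jy},\qquad a_j=\prod_{l\ne j}\frac{-i\omega-\gamma_l}{\gamma_j-\gamma_l}.$$

Write $n=N+1$. By the Hermite–Genocchi formula, the interpolation error of an entire function $F$ at $w$ is at most $\frac1{n!}\prod_j|w-\gamma_j|\cdot\max|F^{(n)}|$, with the maximum taken over the convex hull of $w$ and the nodes. Hence

$$|P(y)-e^{-i\omega y}|\le\frac{(2|\omega y|)^n}{n!}e^{\Gamma|y|}.$$

Since $\chi\le n/K$, Eq. 9 gives $\|\omega\eta\|_{4n}\le Cn/\sqrt K$. Also, Eq. 8 gives $\|e^{\Gamma|\eta|}\|_4\le2e^{2S^2\Gamma^2}\le2e^{2n}$. By Hölder's inequality and $n!\ge(n/e)^n$,

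$$\|P(\eta)-e^{-i\omega\eta}\|_2\le(C/\sqrt K)^n\le\varepsilon/2, \tag{10}$$

where we now fix $K=K(\varepsilon)$ large enough for the last step.

The coefficients satisfy $|a_j|\le(2|\omega|N/\Gamma)^N/(j!\,(N-j)!)$. So $W=\sum_j|a_j|$ obeys

$$\log W\le K\chi\log(4e|\omega|/\Gamma).$$

In Case A this is at most $KS^2\omega^2\log(4e)$, since $y\log(4e/y)$ increases on $(0,1]$. In Case B it is at most $Ks^2\omega^2\log(64e\sigma_g)$. Both bounds are at most $CKc_0\omega^2$. For small $c_0$ we therefore have $W\le e^{\omega^2/16}$, and $N=0$ whenever $|\omega|\le1/\varepsilon$. For $\omega=0$ we set $N=0$ and $P=1$.

*Third: estimation of the exponentials from $D$.* For real $\kappa$, let

$$h_\kappa(d)=\sqrt2\exp\Big(\sigma_g^2\kappa^2-\frac{(d-2\sigma_g^2\kappa)^2}{2\sigma_g^2}\Big).$$

A Gaussian integral gives $\mathbb E\,h_\kappa(y+\sigma_gZ)=e^{\kappa y-y^2/(4\sigma_g^2)}$. Define

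$$u_\zeta(d)=e^{\mu m_\lambda-\Lambda(\mu)}\sum_{j=0}^Na_j\,h_{\mu-\lambda+\gamma_j}(d-m_\lambda).$$

Eq. 3 holds because $N=0$ for $|\omega|\le1/\varepsilon$. With $w=z-\zeta$,

$$\mathbb E[u_\zeta(D)e^{z\eta}]=\mathbb E_\mu\big[P(\eta)e^{i\omega\eta}\cdot e^{w\eta}\cdot e^{-\eta^2/(4\sigma_g^2)}\big].$$

Replace the three factors by $1$, one at a time. By Eqs. 10, 8 and 1, the total change is at most

$$\tfrac\varepsilon2e^{S^2|w|^2}+\sqrt2\,S|w|e^{S^2|w|^2}+S^2 .$$

For small $S$, this gives Eq. 4. Similarly, Eq. 5 follows from

$$\mathbb E\big[|u_\zeta(D)|e^{r\eta}\big]\le\sum_j|a_j|\,\mathbb E_\mu e^{(\gamma_j+r-\lambda)\eta}\le We^{S^2\omega^2+S^2(r-\lambda)^2}.$$

Finally, $\sigma_g|\mu-\lambda+\gamma_j|\le|\zeta|/8$, and $\mu m_\lambda-\Lambda(\mu)\le8s^2\lambda^2$ by Eq. 7. Hence $|u_\zeta|\le\sqrt2\,We^{8s^2\lambda^2+|\zeta|^2/64}$, which gives Eq. 6. ∎

#### 2.2.3 An exactly Gaussian error

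We now combine the pieces. The remaining error is removed by inverting an approximate reproducing formula, an idea familiar from atomic decompositions of function spaces [13, 14]. The additional difficulty here is that the result must be a probability density for every value of $D$.

**Lemma 4.** *There is an absolute $c_0>0$ such that $\sigma=2$ is attainable in Cases A and B.*

*Proof.* Let $\varepsilon\le1/4$ be a small absolute constant, fixed at the end. Take $c_0$ as in Lemma 3, and so small that $s\le\varepsilon$. The constants $C$ below do not depend on $\varepsilon$.

For a complex function $q(\delta,d)$, write

$$\overline q(d)=\int q(\delta,d)\,d\delta,\qquad Tq(z)=e^{-3z^2/2}\,\mathbb E\int q(\delta,D)\,e^{z(\xi+\delta)}\,d\delta .$$

The overline denotes this marginal, and $\zeta^*$ will denote the complex conjugate of $\zeta$. We seek a conditional density $q$ of $\Delta$ given $D$ with $Tq(z)=e^{z^2/2}$. This says that $\xi+\Delta\sim\mathcal N(0,4)$.

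Let $\mathcal F$ be the Banach space of entire functions with finite norm $\|\psi\|=\sup_z|\psi(z)|e^{-|z|^2/2}$. Every $\psi\in\mathcal F$ satisfies

$$\psi(z)=\frac1\pi\iint\psi(\zeta)\,e^{z\zeta^*-|\zeta|^2}\,d\lambda\,d\omega. \tag{11}$$

To see this, substitute $\zeta=z+w$ and apply the mean value property to $\psi(z+w)e^{-wz^*}$. The integrand in Eq. 11 has modulus at most $\|\psi\|e^{|z|^2/2-|z-\zeta|^2/2}$.

Our pieces are

$$p_\zeta(\delta,d)=u_\zeta(d)\,\varphi_3(\delta+m_\lambda-\zeta^*).$$

They satisfy

$$Tp_\zeta(z)=e^{z\zeta^*}\,\mathbb E[u_\zeta(D)e^{z\eta}],\qquad |p_\zeta|=e^{\omega^2/6}\,|u_\zeta(d)|\,\varphi_3(\delta+m_\lambda-\lambda). \tag{12}$$

The density will consist of four terms.

*First: a positive main term.* Let $\rho=\varphi_1-\frac12\varphi_{1/2}$, so that $\frac14\varphi_1\le\rho\le\varphi_1$. Put

$$q_0=\int\rho(\lambda)\,p_\lambda\,d\lambda\ \ge0,\qquad F_0(z)=\int\rho(\lambda)e^{z\lambda}\,d\lambda=e^{z^2/2}-\tfrac12e^{z^2/4}.$$

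For $z=r+iy$, Eqs. 4 and 12 give

$$|Tq_0(z)-F_0(z)|\le\varepsilon\int\varphi_1(\lambda)e^{r\lambda+(r-\lambda)^2/4+y^2/4}\,d\lambda=\sqrt2\,\varepsilon\,e^{r^2/2+y^2/4}.$$

Together with Eq. 6, this yields

$$\|Tq_0-F_0\|\le\sqrt2\,\varepsilon,\qquad \overline{q_0}\le\sqrt2\int\rho(\lambda)e^{\lambda^2/8}d\lambda=\sqrt{8/3}-\sqrt{4/7}<0.88 . \tag{13}$$

*Second: a small positive reserve for the high frequencies.* Put

$$b=\frac1\pi\iint_{|\omega|>1/\varepsilon}e^{-|\zeta|^2/2}\,|p_\zeta|\,d\lambda\,d\omega .$$

By Eqs. 5, 6 and 12, with $r=\operatorname{Re}z$,

$$|Tb(z)|\le\frac{e^{r^2/2}}\pi\iint_{|\omega|>1/\varepsilon}e^{-(r-\lambda)^2/4-\omega^2/12}\,d\lambda\,d\omega,\qquad \overline b\le\frac{\sqrt2}\pi\iint_{|\omega|>1/\varepsilon}e^{-3\lambda^2/8-5\omega^2/24}\,d\lambda\,d\omega .$$

Hence

$$\|Tb\|\le C\varepsilon,\qquad\overline b\le C\varepsilon. \tag{14}$$

*Third: a correction.* For $\psi\in\mathcal F$, put

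$$Q\psi=\frac1\pi\iint\psi(\zeta)\,e^{-|\zeta|^2}\,p_\zeta\,d\lambda\,d\omega .$$

The part with $|\omega|>1/\varepsilon$ has modulus at most $\|\psi\|\,b$. On the rest, $|p_\zeta|=e^{\omega^2/6}p_\lambda$ by Eq. 3. Since $\rho\ge\varphi_1/4$, we obtain the pointwise bound

$$|Q\psi|\le C\|\psi\|\,(q_0+b). \tag{15}$$

The functions $q_0$ and $b$ are nonnegative, and their transforms are finite on the real axis. By Eq. 15, the integrals defining $Tq_0$, $Tb$ and $TQ\psi$ thus converge absolutely for all $z$. These functions are entire, and Fubini's theorem applies. Eqs. 4, 11 and 12 now give

$$\|TQ\psi-\psi\|\le\frac{\varepsilon\|\psi\|}\pi\iint e^{-|\zeta|^2/4}\,d\lambda\,d\omega=4\varepsilon\|\psi\|. \tag{16}$$

*Fourth: the unused probability.* For $q=q_0+b+Q\psi$, define

$$q_{\rm fuse}(\delta,d)=q(\delta,d)+\big(1-\overline q(d)\big)\varphi_{7/2}(\delta).$$

This integrates to one for every $d$. For a bounded function $g$, let

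$$Jg(z)=e^{z^2/4}\,\mathbb E\big[g(D)(e^{z\xi}-1)\big].$$

Then $Jg(0)=0$, and $\|Jg\|\le C\varepsilon\sup|g|$ by Eq. 1. Moreover,

$$Tq_{\rm fuse}=Tq+J(1-\overline q)+e^{z^2/4}\,\mathbb E[1-\overline q(D)]. \tag{17}$$

We now choose $\psi$ so that

$$Tq+J(1-\overline q)=F_0. \tag{18}$$

This is the linear equation $\psi+R\psi=\psi_0$ in $\mathcal F$, where

$$R\psi=TQ\psi-\psi-J\big(\overline{Q\psi}\big),\qquad \psi_0=F_0-Tq_0-Tb-J\big(1-\overline{q_0}-\overline b\big).$$

By Eqs. 13–16, both $\|\psi_0\|$ and the operator norm of $R$ are at most $C\varepsilon$. For small $\varepsilon$, the series $\psi=\sum_{k\ge0}(-R)^k\psi_0$ converges to a solution with $\|\psi\|\le C\varepsilon$.

Fix $\varepsilon$ so small that also $|Q\psi|\le(q_0+b)/10$ and $\overline{q_0}+\overline b\le0.9$. Then $\operatorname{Re}q\ge0$ and $\operatorname{Re}\overline q\le0.99$. So $\operatorname{Re}q_{\rm fuse}(\cdot,d)$ is a probability density for every $d$.

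At $z=0$, Eq. 18 reads $\mathbb E\,\overline q(D)=\frac12$. Hence Eq. 17 gives

$$Tq_{\rm fuse}=F_0+\tfrac12e^{z^2/4}=e^{z^2/2}.$$

By uniqueness of Fourier transforms, the finite complex measure $B\mapsto\mathbb E\int q_{\rm fuse}(\delta,D)\mathbf 1_B(\xi+\delta)\,d\delta$ equals $\mathcal N(0,4)$. So does its real part. The robot therefore attains $\sigma=2$ by drawing $\Delta$ from $\operatorname{Re}q_{\rm fuse}(\cdot,D)$ and reporting $x_f+\Delta$. ∎

#### 2.2.4 When the fused estimate can replace $x_g$

**Theorem 1.** *For every $\sigma_g>0$, the gain $G(\nu,\sigma_g)$ is positive if and only if $\xi$ is sub-Gaussian. If $\xi$ is $s$-sub-Gaussian, then*

$$G(\nu,\sigma_g)\ \ge\ \frac{c}{s^2\,(1+\sigma_g/s)^{2/3}} . \tag{19}$$

*If $\xi$ lies in an interval of length $2s$, then*

$$G(\nu,\sigma_g)\ \ge\ \frac{c}{s^2\log(2+\sigma_g/s)} . \tag{20}$$

*Proof.* Necessity is Lemma 2, and sufficiency follows from Eq. 19. To prove the two bounds, center $\xi$ and scale so that $s=1$. With a large absolute constant $C_1$, put $\sigma=C_1\sigma_g^{1/3}$ for Eq. 19 and $\sigma=C_1\sqrt{\log(2+\sigma_g)}$ for Eq. 20. There is an absolute $\sigma_0$ such that $2\le\sigma\le\sigma_g/2$ whenever $\sigma_g\ge\sigma_0$.

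For such $\sigma_g$, rescale by $2/\sigma$. The new parameters are $s'=2/\sigma$ and $\sigma_g'=2\sigma_g/\sigma\ge4$. They satisfy $s'^2\sigma_g'=8/C_1^3$ and $s'^2\log\sigma_g'\le4/C_1^2$, respectively. By Lemma 4, $\sigma$ is attainable, and so $G\ge\frac34\sigma^{-2}$. For $\sigma_g<\sigma_0$, Lemma 1(b) gives $G(\nu,\sigma_g)\ge G(\nu,\sigma_0)\ge c$. ∎

When $\sigma_g\le s$, any $s$-sub-Gaussian cue is thus worth at least a constant fraction of a Gaussian cue of variance $s^2$. When $\sigma_g\gg s$, almost all of the precision comes from the secondary cue, and the primary cue mainly serves to correct the shape of the error.

By the splitting in Lemma 1(b), the output can be divided into a copy of the primary cue and an independent Gaussian cue. Every Gaussian cue, however poor, is therefore a catalyst in the sense of [10] for turning a sub-Gaussian cue into a Gaussian one.

#### 2.2.5 Learning the rule from finite data

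Now suppose that the robot knows only $\sigma_g$, and that $\xi$ is $s$-sub-Gaussian for a given $s$. The mean and shape of $\nu$ are unknown. The robot has $n$ training pairs $(x_g,x_f)$ with arbitrary, unobserved targets. The noises are independent across these pairs and the pair to be fused. Write $\tau^2=s^2+\sigma_g^2$, and let TV denote total variation distance.

**Theorem 2.** *For an absolute $c>0$, let $\sigma^{-2}=\sigma_g^{-2}+c/\tau^2$. The robot can select a fusion rule from the training data such that*

$$\mathbb E\,\sup_t\ \mathrm{TV}\big(\operatorname{law}(\hat t\mid\text{training data}),\ \mathcal N(t,\sigma^2)\big)\le\frac3{\sqrt n}.$$

*Proof.* Before fusion, the robot adds independent $\mathcal N(0,\sigma_g^2+\tau^2)$ noise to $x_f$. The secondary noise then has law $\nu'=\operatorname{law}(D)*\mathcal N(0,\tau^2)$, which is $\sqrt2\tau$-sub-Gaussian. Its density $p$ has the unbiased estimate

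$$\hat p(y)=\frac1n\sum_{i=1}^n\varphi_{\tau^2}(y-D_i).$$

To bound the error of $\hat p$, we may take $\tau=1$ and $\mathbb ED=0$, so that $\mathbb ED^2\le1$. Using $\varphi_1^2\le\varphi_1/\sqrt{2\pi}$ and Cauchy–Schwarz with the weight $1+y^2$,

$$\mathbb E\|\hat p-p\|_1\le\frac1{\sqrt n}\int\big(\mathbb E\varphi_1(y-D)^2\big)^{1/2}dy\le\frac1{\sqrt n}\Big(\frac{3\pi}{\sqrt{2\pi}}\Big)^{1/2}\le\frac2{\sqrt n}.$$

Thus $\mathbb E\,\mathrm{TV}(\hat p,\nu')\le n^{-1/2}$.

Fix a sequence $(\nu_k)$ that is TV-dense among the $\sqrt2\tau$-sub-Gaussian laws with a density. By Eq. 19, each $\nu_k$ has a rule that attains the stated $\sigma$. The robot uses the rule of the first $k$ for which $\mathrm{TV}(\nu_k,\hat p)$ is within $n^{-1/2}$ of its infimum. Then

$$\mathrm{TV}(\nu_k,\nu')\le2\,\mathrm{TV}(\hat p,\nu')+n^{-1/2}.$$

For every $t$, running this rule with noise law $\nu'$ instead of $\nu_k$ changes its output law by at most $\mathrm{TV}(\nu_k,\nu')$. ∎

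For $\sigma_g\le s$, the learned gain has the same order as in Eq. 19. The guarantee also covers target values far from those seen in training.

## 3 Case study: A secondary cue with an occasional glitch

In this section we apply the model to a simple non-Gaussian sensor. The purpose is to see whether the exponent $2/3$ in Eq. 19 and the logarithm in Eq. 20 are needed.

### 3.1 Setup

The secondary cue is exact, except that it sometimes reads too high by a fixed amount $L$. So $\xi\in\{0,L\}$. The glitch has probability $p\le1/2$, and we write $\ell=\log\frac{1-p}p$. For $\ell>0$, the Kearns–Saul inequality [15, 16] states that

$$\mathbb Ee^{r(\xi-\mathbb E\xi)}\le\exp\Big(\frac{(1-2p)L^2r^2}{4\ell}\Big)\qquad(r\in\mathbb R).$$

In particular, $\xi$ is $s$-sub-Gaussian when $\ell=L^2/(2s^2)$.

### 3.2 Results

**Lemma 5.** *If $L\le\sigma_g$ and $\sigma$ is attainable, then*

$$\exp\Big(-\frac{\pi^2\sigma^2}{2L^2}\Big)\le\frac{L+\ell\sigma}{\sigma_g}. \tag{21}$$

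*Proof.* Take a rule as in Lemma 1(a), with error $Y=\xi+\Delta\sim\mathcal N(0,\sigma^2)$. Put $\theta=\ell/L$ and $d\widetilde{\mathbb P}=e^{\theta Y-\theta^2\sigma^2/2}\,d\mathbb P$. Under $\widetilde{\mathbb P}$, the error $Y$ is still Gaussian with variance $\sigma^2$. So the left side of Eq. 21 equals $|\widetilde{\mathbb E}e^{i\pi Y/L}|$.

The tilt cancels the prior odds of a glitch. By Eq. 2, the log-odds of $\xi=L$ given $(D,\Delta)$ under $\widetilde{\mathbb P}$ are $L(D-L/2)/\sigma_g^2$. Since $e^{i\pi\xi/L}=\pm1$,

$$|\widetilde{\mathbb E}e^{i\pi Y/L}|\le\widetilde{\mathbb E}\Big|\tanh\frac{L(D-L/2)}{2\sigma_g^2}\Big|\le\frac L{2\sigma_g^2}\Big(\frac L2+\sigma_g\widetilde{\mathbb E}|Z|\Big).$$

The relative entropy of $\widetilde{\mathbb P}$ with respect to $\mathbb P$ is $\theta^2\sigma^2/2$. The entropy inequality gives

$$\tfrac14\widetilde{\mathbb E}Z^2\le\tfrac12\theta^2\sigma^2+\log\mathbb Ee^{Z^2/4}=\tfrac12\theta^2\sigma^2+\tfrac12\log2 .$$

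Hence $\widetilde{\mathbb E}|Z|\le\sqrt2(1+\theta\sigma)$. Eq. 21 follows from $L\le\sigma_g$ and $\frac14+\frac1{\sqrt2}<1$. ∎

**Theorem 3.** *Eqs. 19 and 20 are both optimal up to absolute constants. That is, for all $s,\sigma_g>0$,*

$$\inf_{\nu\ s\text{-sub-Gaussian}}G(\nu,\sigma_g)\asymp\frac1{s^2(1+\sigma_g/s)^{2/3}},\qquad \inf_{\nu\text{ on }[-s,s]}G(\nu,\sigma_g)\asymp\frac1{s^2\log(2+\sigma_g/s)} .$$

*Proof.* The lower bounds are Theorem 1. For the upper bounds, we distinguish three situations.

First, let $\sigma_g\le2s$, and take $L=s$ and $\ell=0$. This law belongs to both classes. The Hellinger affinity between the laws of $(x_g,x_f)$ at $t=0$ and $t=s$ is $\frac12e^{-s^2/(8\sigma_g^2)}$. For an estimate that attains $\sigma$, it is $e^{-s^2/(8\sigma^2)}$. Processing cannot decrease the affinity, so $G\le8\log2/s^2$.

Second, let $\sigma_g>2s$ and keep the same law. Eq. 21 gives

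$$\sigma^2\ge\frac2{\pi^2}\,s^2\log(\sigma_g/s),$$

which settles the bounded class.

Third, let $\sigma_g>2s$, and take $L=\frac12(s^2\sigma_g)^{1/3}$ and $\ell=L^2/(2s^2)$. This law is $s$-sub-Gaussian, and $L\le\sigma_g/2$. If $\sigma\le L/4$, the left side of Eq. 21 is at least $e^{-\pi^2/32}>0.7$, while the right side is at most $\frac12+\frac1{64}$. So every attainable $\sigma$ exceeds $(s^2\sigma_g)^{1/3}/8$, which settles the sub-Gaussian class. ∎

With a poor primary cue, the hardest sub-Gaussian sensor is thus, up to constants, one with a rare glitch of size about $(s^2\sigma_g)^{1/3}$. Such a glitch contributes almost nothing to the squared error. It does affect the far tail of the error, and the primary cue is too coarse to detect it there.

## 4 Conclusions

We determined when fusion in SSL can produce a cue that is trusted on the same grounds as the primary cue, but is more accurate. For additive secondary noise, the condition is that the noise is sub-Gaussian. The worst-case gain was found up to absolute constants, both for sub-Gaussian and for bounded noise. A robot can also learn an improved Gaussian cue from the disagreement between its own sensors, with an error of order $n^{-1/2}$.

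The analysis has limits. It assumes an exactly Gaussian primary cue, the rule is randomized, and we have not optimized the constants or tested the rule on a robot. The assumption that $\nu$ does not depend on $t$ cannot simply be dropped. For example, the cue $x_f=\lfloor t\rfloor$ has a bounded error, but it is constant on $[0,1)$, so the affinity argument of Theorem 3 shows that its gain is zero. It would be interesting to characterize the cues with target-dependent noise that have a positive gain, and to find versions of the rule that are cheap enough to run on board.
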